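# Lloyd's 2-Means Algorithm Beats the Frank-Wolfe Rate Only Below Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viewed as a Frank-Wolfe (FW) method, Lloyd's algorithm reaches within $t$ iterations a gap of at most $1/t$ times the initial sum of squared errors (SSE), in every dimension. We determine how far this guarantee can be improved for two clusters. The worst-case rate is $\Theta(t^{-3/2})$ on the line, $1/(t\log^{\Theta(1)}t)$ in the plane, and $\Theta(1/t)$ from dimension three on. The upper bounds hold for all datasets and initializations. In dimension two and higher, the lower bounds hold on datasets of polynomial size under $K$-means++ seeding. They rest on a simulation theorem: up to scaling and a small relative error, Lloyd's algorithm with two centers can run gradient ascent on any prescribed smooth function.

## 1 INTRODUCTION

Lloyd's algorithm (Lloyd, 1982) is the standard heuristic for $K$-means clustering, and it is commonly stopped once an iteration makes little progress. Pokojovy, Jobe and Lacoste-Julien (2026) identified it with the unit-step FW method for a concave objective. They deduced that one of the first $T$ FW gaps is at most $h_0/T$, where $h_0$ is the initial suboptimality. They also proposed stopping when the gap falls below $\varepsilon$ times either the initial SSE or the total sum of squares, two computable bounds on $h_0$. This takes at most $\lceil1/\varepsilon\rceil$ iterations, whatever the sample size $n$ and the dimension $d$.

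Their argument makes no use of the space in which the data lie. We ask what is lost by ignoring it.

**Contributions.**

- For two clusters, we improve the rate to $\mathcal O(t^{-3/2})$ on the line and $\mathcal O(1/(t\log^2t))$ in the plane, with no assumption on sample size, spread or cluster balance.
- We show that the first rate is exact, that the second is exact up to the power of the logarithm, and that $1/t$ is exact for $d\ge3$.

**Relevance.** The lower bounds extend to every $K\ge2$. Thus fixing both $K$ and $d\ge3$ improves the FW guarantee by at most a constant factor. Even in the plane its exponent cannot be improved.

**Setup.** A dataset is a list $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. Its total sum of squares is $\mathrm{TSS}=\sum_i\|x_i-\bar x\|^2$. For a membership matrix $w$ and centers $\mu$, put $f(w,\mu)=\sum_{i,k}w_{ik}\|x_i-\mu_k\|^2$. The partition $w^{(t)}$ has cluster sizes $n_k^{(t)}$ and centroids $\mu_k^{(t)}$, and $w^{(t+1)}$ minimizes $f(\cdot,\mu^{(t)})$, with arbitrary tie-breaking. Write

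$$\mathrm{SSE}_t=f(w^{(t)},\mu^{(t)}),\qquad \Delta\mathrm{SSE}_t=\mathrm{SSE}_t-\mathrm{SSE}_{t+1}.$$

The FW gap is $g_t=\mathrm{SSE}_t-f(w^{(t+1)},\mu^{(t)})$. Expanding squares and using the minimality of $w^{(t+1)}$ gives, for all $s,t$,

$$\mathrm{SSE}_{t+1}\le f(w^{(s)},\mu^{(t)})=\mathrm{SSE}_s+\sum_kn_k^{(s)}\|\mu_k^{(s)}-\mu_k^{(t)}\|^2.\tag{1}$$

Pokojovy et al. equate $g_t$ with $\Delta\mathrm{SSE}_t$. The case $s=t+1$ shows that in general only $g_t\le\Delta\mathrm{SSE}_t$ holds, which does not affect their rate. Our theorem covers both quantities. It also covers both normalizations, since $\mathrm{SSE}_0\le\mathrm{TSS}$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Constants with subscripts are fixed.

**Theorem 1.** *Let $K=2$ and $T\ge2$.*

*(a) For every dataset in $\mathbb R^d$ and every initial partition,*

$$\min_{t<T}\Delta\mathrm{SSE}_t\le C\,\mathrm{SSE}_0\cdot\begin{cases}T^{-3/2},&d=1,\\ 1/(T\log^2T),&d=2,\\ 1/T,&d\ge3.\end{cases}$$

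*(b) There are seeds and a dataset in $\mathbb R^d$ with $\mathrm{TSS}>0$ such that*

$$\min_{t<T}g_t\ge c\,\mathrm{TSS}\cdot\begin{cases}T^{-3/2},&d=1,\\ 1/(T\log^{C_*}T),&d=2,\\ 1/T,&d\ge3.\end{cases}$$

*For $d\ge2$, the dataset has $\mathcal O(T^2\log^{2C_*}T)$ points, and $K$-means++ selects these seeds with probability at least $0.99$.*

The case $d\ge3$ of (a) is the known telescoping bound.

## 2 RELATED WORK

**Running Time of Lloyd's Algorithm.** The concave FW rate is due to Yurtsever and Sra (2022). Schwartzman (2023) notes the telescoping bound for Lloyd's algorithm and extends it to mini-batches. The classical lower bounds count iterations until the partition stops changing. Har-Peled and Sadri (2005) obtain $\Omega(n)$ iterations with two centers on the line, and our one-dimensional example is in the spirit of theirs. They also give upper bounds depending on $n$ and the spread. With growing $K$, Arthur and Vassilvitskii (2006) and Vattani (2011) obtain superpolynomial and exponential lower bounds. We know of no earlier work that determines the rate of the relative gap in a fixed dimension.

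**Sard's Theorem and Slow Trajectories.** Whitney (1935) constructed a function that is nonconstant along an arc of critical points. Our slow objective is a periodic, finite-depth variant of his. Related recursive constructions appear in Ríos-Zertuche (2020) for subgradient dynamics, and in Ou, Paudice and Wang (2026) for oracle lower bounds. Those objectives need not arise from data. In the opposite direction, Altaf and Csörnyei (2025) sharpen Sard's theorem through isoperimetric bounds on embeddings that do not shrink distances. Lemma 2 is a discrete counterpart of their result.

**Superpositions of Affine Functions.** The function $\mathbb E|L(X)|$ of an affine form $L$ encodes the lift zonoid of $X$ (Koshevoy and Mosler, 1998). To prescribe it, we adapt the Fourier representations of Barron (1993) and Breiman (1993). Our representing measure must also be positive, centered and of bounded variance.

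## 3 FASTER RATES ON THE LINE AND IN THE PLANE

By (1), iterates with very different SSE values have distant centroids. For $K=2$, this leads to a packing problem on a $d$-dimensional cylinder. The planar case needs the following estimate (proof in Supplemental Section A.1).

**Lemma 2.** *If $z_1,\dots,z_N\in\mathbb R^2$ satisfy $\|z_i-z_k\|^2\ge|i-k|$ for all $i,k$, then their squared diameter is at least $cN\log^2N$.*

The cylinder is unbounded because clusters can be arbitrarily unbalanced. Hardy's inequality limits how much of it a run can use.

*Proof of Theorem 1(a).* Let $d\le2$. We may assume that the first $T$ decrements are positive. Center the data and scale them so that $\mathrm{SSE}_0=n$. Let $\mathbb E$ denote the average over the data, and put

$$V=\mathrm{TSS}/n,\qquad B_t=V-\mathrm{SSE}_t/n,\qquad\Delta_t=B_{t+1}-B_t,\qquad\varepsilon=\min_{t<T}\Delta_t.$$

Since $\varepsilon\le1/T$, it suffices to prove $T\le C\Lambda$, where $\Lambda=\varepsilon^{-2/3}$ for $d=1$ and $\Lambda=1/(\varepsilon\log^2(1/\varepsilon))$ for $d=2$.

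For $1\le t\le T$ we have $B_t\ge t\varepsilon>0$, so both clusters are nonempty. With $r_t=\sqrt{B_t}$ and $\theta_t=\frac12\log(n_1^{(t)}/n_2^{(t)})$, there is a unit vector $v_t$ such that

$$\mu_1^{(t)}=r_te^{-\theta_t}v_t,\qquad\mu_2^{(t)}=-r_te^{\theta_t}v_t.$$

Set $z_t=(\theta_t,v_t)\in\mathbb R\times S^{d-1}$.

*Step 1: long steps.* Call $t\in[1,T-1]$ *long* if $\Delta_t^2>\varepsilon B_t$, and *short* otherwise. A long step has

$$r_{t+1}-r_t\ge\frac{\Delta_t}{2r_t+\sqrt{\Delta_t}}\ge\frac{\sqrt\varepsilon}3.$$

As $r_T-r_1\le\sqrt{B_T-B_1}\le1$, at most $3/\sqrt\varepsilon$ steps are long.

*Step 2: packing.* Let $t<s$ be short, with $\|z_s-z_t\|\le3$ and with $B_t,B_s$ in a band $[\beta,(1+c_1)\beta]$. By (1),

$$B_s-B_{t+1}\le\max_\pm\|r_sv_s-r_te^{\pm(\theta_s-\theta_t)}v_t\|^2\le C\frac{(B_s-B_t)^2}\beta+C\beta\|z_s-z_t\|^2.$$

Moreover, $(B_s-B_t)^2\le2c_1\beta(B_s-B_{t+1})+4\varepsilon\beta$. Fixing $c_1$ small, we obtain

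$$(s-t)\varepsilon\le C\varepsilon+C\beta\|z_s-z_t\|^2.$$

Consider the short steps with $B_t$ in this band and $z_t$ in a set of diameter $D\le3$. Keep every $C$-th of them and scale distances by $C\sqrt{\beta/\varepsilon}$. After renumbering, the squared distance between the $i$-th and $k$-th points is at least $|i-k|$. For $d=1$, the cylinder consists of two lines. For $d=2$, it consists of two halves that unroll into the plane with bounded distortion, and Lemma 2 applies. The number of steps under consideration is therefore at most

$$C\,N_d(\beta D^2/\varepsilon),\qquad N_1(x)=1+\sqrt x,\qquad N_2(x)=1+\frac x{\log^2(2+x)}.\tag{2}$$

*Step 3: $V$ exceeds a large constant.* All $B_t$ lie in $[V-1,V]$, hence in one band. Let $p_t=n_1^{(t)}/n$, and let $\xi_t$ be the standardized indicator of cluster 1 at time $t$. The centroid assigned to $x$ is $r_t\xi_t(x)v_t$, at mean squared distance at most 1 from $x$. Thus

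$$4\ge\mathbb E\|r_t\xi_tv_t-r_1\xi_1v_1\|^2\ge2(V-1)\big(1-\langle v_t,v_1\rangle\,\mathbb E\xi_t\xi_1\big).$$

Also,

$$\mathbb E\xi_t\xi_1\le\frac{\min(p_t,p_1)-p_tp_1}{\sqrt{p_t(1-p_t)p_1(1-p_1)}}=e^{-|\theta_t-\theta_1|},$$

and swapping labels gives $-\mathbb E\xi_t\xi_1\le e^{-|\theta_t+\theta_1|}$. Every $z_t$ is therefore within $C/\sqrt V$ of $z_1$ or $-z_1$. By (2), there are at most $CN_d(C/\varepsilon)\le C\Lambda$ short steps.

*Step 4: $V\le C$.* For integers $k\ge0$, let $B^{[k]}$ be the largest $B_t$ with $k\le|\theta_t|<k+1$, or zero if there is none. Let $m(p)$ be the average over $(0,p)$ of the decreasing rearrangement of $\|x\|$.

If $k\le|\theta_t|<k+1$, the smaller cluster holds a fraction at least $e^{-2k-3}$ of the data, and its centroid has norm at least $r_te^k$. Hence $m^2\ge B^{[k]}e^{2k}$ on $(e^{-2k-5},e^{-2k-3})$. These intervals are disjoint, and Hardy's inequality gives $\int_0^1m^2\le4V$. It follows that

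$$\sum_kB^{[k]}\le C.\tag{3}$$

At most $\varepsilon^{-2/3}$ indices $t\ge1$ have $B_t\le\varepsilon^{1/3}$. Cover the other values by bands with $\beta=\varepsilon^{1/3}(1+c_1)^i$, $i\ge0$. For these bands, $N_d(9\beta/\varepsilon)\le C\beta\Lambda$. The region $k\le|\theta|<k+1$ consists of two sets of diameter less than 3. Summing (2) over $\beta\le B^{[k]}$ shows that it contains at most $CB^{[k]}\Lambda$ short steps. Now (3) completes the proof. ∎

**Remark 3.** For $d=1$, starting the bands at $\varepsilon$ gives at most $C\sqrt{B^{[k]}/\varepsilon}$ short steps in region $k$. Only $\mathcal O(\log n)$ regions occur. By (3) and Cauchy-Schwarz, we also have $\min_{t<T}\Delta\mathrm{SSE}_t\le C\,\mathrm{SSE}_0\log n/T^2$. Attaining $T^{-3/2}$ thus requires $n\ge e^{c\sqrt T}$.

## 4 LLOYD'S 2-MEANS AS GRADIENT ASCENT

Let $d\in\{2,3\}$ and $\mathcal Q=[-\frac12,\frac12]^d$. For a real function $\varphi(y)=\sum_\xi\hat\varphi(\xi)e^{i\langle\xi,y\rangle}$ of period 4 in each variable, define

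$$\|\varphi\|_*=\sum_{\xi\in\frac\pi2\mathbb Z^d}|\hat\varphi(\xi)|\,\varpi(\xi),\qquad\varpi(\xi)=(1+\|\xi\|)^2\log(e+\|\xi\|).$$

Write $x'$ for the first $d-1$ coordinates of $x$. We parametrize hyperplanes by the affine forms

$$L_u(x)=x_d+\langle u',x'\rangle+u_d,\qquad u\in\mathbb R^d.$$

The next lemma encodes $\varphi$ in a distribution (proof in Supplemental Section A.2).

**Lemma 4.** *There is $c_0>0$ with the following property. Let $\|\varphi\|_*\le c_0$, $0<\rho\le c_0$ and $y^{(0)}\in\mathcal Q$. Then there are an orthogonal matrix $U$ and a centered random vector $X$ such that:*

*(i) For $u=\rho Uy$ with $y\in[-1,1]^d$, we have $\mathbb P(L_u(X)=0)=0$ and*

$$H(u):=\mathbb E|L_u(X)|=\sqrt{(1+2\rho^2\varphi(y))(1+\|u'\|^2)+u_d^2}.$$

*Moreover, $\nabla^2H\succeq I/2$ in the interior of this region.*

*(ii) $X$ has two atoms $x_\pm^*=\pm e_d+\mathcal O(\rho)$, each of mass $\frac12-\sqrt\rho$, whose bisector is $\{L_{\rho Uy^{(0)}}=0\}$. Furthermore, $\mathbb E[(1+\|X\|^2)\mathbf 1\{X\notin\{x_+^*,x_-^*\}\}]=\mathcal O(\sqrt\rho)$.*

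For $\varphi=0$, all these hyperplanes are fixed points of Lloyd's iteration. This is a local version of a property of Student's $t_2$ distribution (Nevzorov, Balakrishnan and Ahsanullah, 2003). The perturbation $\varphi$ then dictates the motion.

**Theorem 5 (Simulation).** *Let $\|\varphi\|_*\le c_0$, $y^{(0)}\in\mathcal Q$ and $0<\delta\le1$. There are a dataset of $\mathcal O(\delta^{-4})$ points in $\mathbb R^d$ and a family of hyperplanes $\Pi_y$ such that:*

*(i) With probability at least $0.99$, the two $K$-means++ seeds have bisector $\Pi_{y^{(0)}}$.*

*(ii) Suppose a partition is cut by $\Pi_y$, where $y\in\mathcal Q$ and $\|\nabla\varphi(y)\|\ge\delta$. Then its FW gap is at least $c\delta^2\,\mathrm{TSS}$, and the next partition is cut by $\Pi_{y^+}$, where*

$$\|y^+-y-\nabla\varphi(y)\|\le\tfrac1{50}\|\nabla\varphi(y)\|.\tag{4}$$

*Proof.* Apply Lemma 4 with a small absolute constant $\rho$, and let $\Pi_y=\{L_{\rho Uy}=0\}$. We first run Lloyd's algorithm on the law of $X$. Put $\sigma=\operatorname{sign}L_u(X)$, $q=\mathbb E\sigma$ and $v=\mathbb E[\sigma X]$. Differentiating $H$ gives

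$$(v',q)=\nabla H(u),\qquad v_d=H(u)-\langle u,\nabla H(u)\rangle.$$

The centroids are $\mu_\pm=\pm v/(1\pm q)$, so

$$D(x):=\|x-\mu_-\|^2-\|x-\mu_+\|^2=\frac{4v_d}{1-q^2}L_{u^+}(x),\qquad u^+=\frac1{v_d}\Big(v',\frac{q\|v\|^2}{1-q^2}\Big).$$

Let $\Phi=1+2\rho^2\varphi(y)$ and $p=\nabla_u\Phi=2\rho U\nabla\varphi(y)$. These formulas express $u^+$ as a fixed smooth function of $(u,\Phi,p)$ near $(0,1,0)$.

If $p=0$, then $v=\Phi\cdot(u',1)/H$, $q=u_d/H$ and $\|v\|^2/(1-q^2)=\Phi$, whence $u^+=u$. At $(u,\Phi)=(0,1)$, we have $(v',q)=p/2$ and $v_d=1$, so $\partial_pu^+=I/2$ at $(0,1,0)$. Therefore $u^+-u=p/2+\mathcal O(\rho\|p\|)$. Writing $u^+=\rho Uy^+$, this reads

$$y^+=y+\nabla\varphi(y)+\mathcal O(\rho\|\nabla\varphi(y)\|).$$

Since $v_d=1+\mathcal O(\rho)$ and $\nabla^2H\succeq I/2$, the gap per unit mass is

$$\tfrac12\mathbb E[|D|-\sigma D]=\frac{2v_d}{1-q^2}\big(H(u^+)-H(u)-\langle\nabla H(u),u^+-u\rangle\big)\ge\frac{\rho^2}8\|\nabla\varphi(y)\|^2.$$

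Now draw $n$ independent copies of $X$. We use the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For square-integrable $F$, it bounds the expected supremum of the sampling error of $F\mathbf 1_S$, over open and closed half-spaces $S$, by $C\sqrt{\mathbb EF^2/n}$. Apply it to $F=1,x_1,\dots,x_d,\|x\|$. By Markov's inequality, there is a sample for which all these errors are $\mathcal O(n^{-1/2})$ and

$$\sum_{i:\ x_i\notin\{x_+^*,x_-^*\}}(1+\|x_i\|^2)=\mathcal O(n\sqrt\rho).\tag{5}$$

Fix this sample. The points on any one $\Pi_y$ have empirical mass and first absolute moment $\mathcal O(n^{-1/2})$. So, however ties are broken, the centroids, the coefficients of $D$, the point $y^+$ and the gap per point are within $\mathcal O(n^{-1/2})$ of their population values, uniformly over $y\in\mathcal Q$. Also, $\mathrm{TSS}\le2n$ by (5). Taking $n=\lceil C\delta^{-4}\rceil$ proves (ii).

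$K$-means++ draws its first seed uniformly, and its second with probability proportional to squared distance from the first (Arthur and Vassilvitskii, 2007). Each of $x_\pm^*$ occurs at least $n/3$ times. By (5), these two points are selected with probability $1-\mathcal O(\sqrt\rho)$, which proves (i). ∎

## 5 WORST-CASE DATASETS

**The Line.** We let one cluster absorb a geometric sequence of increasingly heavy atoms.

*Proof of Theorem 1(b) for $d=1$.* Put

$$\delta=1/\lceil4\sqrt T\rceil,\qquad q=1+\delta,\qquad p=1+2\delta-\delta^2,\qquad R=q/p.$$

Place mass 1 at 1 and a large integer mass $W$ at 0. For $0\le t<T$, place mass $p^t(p-1)$ at $a_t=R^t/(2-\delta)$. The masses are rational, so clearing denominators gives a dataset without changing the ratios below. The seeds $0$ and $3/2$ separate the atom at 1 from the rest.

The cluster $\{1,a_0,\dots,a_{t-1}\}$ has mass $p^t$, first moment $q^t$ and centroid $R^t$. The other centroid tends to 0 as $W\to\infty$. We have $a_t>R^t/2>a_{t+1}$, because

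$$p(2-\delta)-2q=\delta(1-4\delta+\delta^2)>0.$$

For large $W$, step $t$ therefore transfers exactly the atom $a_t$, and

$$g_t\longrightarrow p^t(p-1)R^t(2a_t-R^t)=\delta^2(q^2/p)^t.$$

Since $1\le(q^2/p)^t\le(1+2\delta^2)^T\le2$, we get $g_t\ge c/T$ and

$$\mathrm{TSS}\le1+\sum_{t<T}p^t(p-1)a_t^2\le1+2T\delta\le C\sqrt T.\qquad∎$$

**Remark 6.** This run visits every partition cut by a threshold between atoms, so it ends at the optimum. Hence $h_0\to(q^2/p)^T-1<3T\delta^2$, and $\min_{t<T}g_t\ge h_0/(3T)$ for large $W$. Measured against $h_0$, the FW bound is thus tight up to a factor 3 already on the line. The dimension matters when progress is measured against the computable quantities in the stopping rule.

**Dimension Two and Higher.** By Theorem 5, we need a function of small norm along which gradient ascent travels a long way inside a cube. We use a Whitney-type function made periodic at each scale, which keeps its Fourier series sparse (proof in Supplemental Section A.3). Up to logarithms, the part at scale $\ell$ contributes $\ell^{d-2}$ to the norm. The sum over scales is bounded for $d=3$ and polylogarithmic for $d=2$.

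**Lemma 7.** *Let $T\ge2$. Put $\delta^2=c/T$ if $d=3$, and $\delta^2=c/(T\log^{C_*}T)$ if $d=2$. There are $y^{(0)}\in\mathcal Q$ and $\varphi$ with $\|\varphi\|_*\le c_0$ such that every point $y$ reached from $y^{(0)}$ by fewer than $T$ steps obeying (4) satisfies $y\in\mathcal Q$ and $\|\nabla\varphi(y)\|\ge\delta$.*

*Proof of Theorem 1(b) for $d\ge2$.* For $d=2,3$, apply Theorem 5 to the function of Lemma 7. By induction, each of the first $T$ partitions meets the hypothesis of Theorem 5(ii), so its gap is at least $c\delta^2\,\mathrm{TSS}$. For $d>3$, embed the three-dimensional dataset. ∎

## 6 DISCUSSION & IMPLICATIONS

**Discussion.** A run attaining the FW rate must release a constant fraction of the SSE while staying almost stationary. With two clusters, this is a quantitative failure of Sard's theorem on the $d$-dimensional space of hyperplanes. Concavity excludes such a failure for $d\le2$, and Whitney's phenomenon produces one for $d\ge3$.

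**Practical Implications.** For $K=2$ and tolerance $\varepsilon\,\mathrm{SSE}_0$ or $\varepsilon\,\mathrm{TSS}$, the worst-case stopping time is $\Theta(\varepsilon^{-2/3})$ on the line, $\varepsilon^{-1}/\log^{\Theta(1)}(1/\varepsilon)$ in the plane, and $\Theta(1/\varepsilon)$ otherwise.

**Extensions.** With prescribed seeds, the lower bounds hold for every $K\ge2$. Add $K-2$ remote points, each its own seed, and replicate the original data until the new points have negligible effect on TSS.

**Limitations.** We do not determine the power of the logarithm in the plane, which lies between 2 and an unoptimized constant $C_*$. The improved upper bounds are proved only for $K=2$. The slow datasets depend on $T$ and do not describe typical data.

# Supplementary Materials

## A SUPPLEMENTARY PROOFS

### A.1 Proof of Lemma 2

Call a sequence *admissible* if it satisfies the hypothesis. Let $\alpha_j\ge\pi$ be the infimum of $4^{-j}\operatorname{area}\big(\bigcup_iB(z_i,2^j)\big)$ over admissible sequences of length $4^j$.

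Take an admissible sequence of length $N=4^J$, and let $D(x)=\min_i\|x-z_i\|$. Fix $0\le j\le J-3$ and put $\tau=4^{j+2}$. For each of the $N/(4\tau)$ indices $m\equiv1\pmod{4\tau}$, define

$$u_m(x)=\max_i\big(\tau-|i-m|-4\|x-z_i\|^2\big)_+.$$

This function is at least $\tau/2$ on the discs $B(z_i,2^j)$ with $m\le i<m+4^j$. The planar Sobolev inequality $\|u\|_2\le\frac12\|\nabla u\|_1$ therefore gives $\|\nabla u_m\|_1\ge\tau2^j\sqrt{\alpha_j}$. The sets $\{u_m>0\}$ lie in $\{D<2^{j+1}\}$, and they are disjoint by admissibility.

Suppose $u_m(x)>0$. Let $i$ attain the maximum, put $R=\|x-z_i\|$, and let $z_k$ be nearest to $x$. Then $4R^2-4D^2\le|i-k|\le(R+D)^2$, so $R\le5D/3$. Hence $\|\nabla u_m\|\le14D$ almost everywhere. Summing over $m$ gives

$$\frac N4\sqrt{\alpha_j}\le14\int_{D<2^{j+1}}2^{-j}D.$$

Now sum over $j$, using $\sum_{j\le J-3}2^{-j}D\,\mathbf 1\{D<2^{j+1}\}\le4\cdot\mathbf 1\{D<2^J\}$. This yields

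$$\alpha_J\ge\frac1{224}\sum_{j=0}^{J-3}\sqrt{\alpha_j},$$

and $\alpha_J\ge c(J+1)^2$ follows by induction. The diameter of the sequence is at least $\sqrt{N-1}$, so for $J\ge1$ the area of $\{D<2^J\}$ is at most $C$ times its square. This proves the lemma for powers of 4, and the general case follows by truncation. ∎

### A.2 Proof of Lemma 4

*Step 1: Fourier expansion.* Fix a smooth 4-periodic map $Y$ with $Y(y)=y$ on $[-1,1]^d$. On that cube, the target function is

$$\sqrt{1+\rho^2Z}=1+\rho^2\big(\tfrac12\|y\|^2+R(y)\big),$$

where

$$Z=\|Y\|^2+2\varphi\,(1+\rho^2\|(UY)'\|^2),\qquad R=\varphi+\rho^2\varphi\|(UY)'\|^2+\sum_{k\ge2}\binom{1/2}k\rho^{2k-2}Z^k.$$

The weight $\varpi$ is submultiplicative. Replace all coefficients in this expansion by their absolute values, and all entries of $U$ by 1. This gives a majorant $c_\xi\ge|\hat R(\xi)|$, independent of $U$, with

$$\sum_\xi c_\xi\varpi(\xi)\le c_0+C\rho^2\le2c_0.$$

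In particular $\|\nabla^2R\|\le2c_0$, which proves the Hessian bound.

*Step 2: choice of $U$.* Take $U$ Haar distributed, and put $\zeta_\xi=(U\xi)_d/\|\xi\|$ for $\xi\ne0$. Then $\mathbb P(|\zeta_\xi|\le t)\le Ct$. By a union bound, with probability at least $1/2$ we have $|\zeta_\xi|\ge c\|\xi\|^{-d-1}$ for all nonzero $\xi\in\frac\pi2\mathbb Z^d$. The integral of $1/|\zeta_\xi|$ over this event is at most $C\log(e+\|\xi\|)$. We can therefore fix $U$ with

$$\sum_{\xi\ne0}c_\xi\|\xi\|^2/|\zeta_\xi|\le C.\tag{6}$$

*Step 3: a positive measure.* With $A=I-\sum_\xi|\hat R(\xi)|\xi\xi^\top$ and suitable phases $\vartheta_\xi$,

$$\tfrac12\|y\|^2+R(y)=\hat R(0)+\tfrac12\langle Ay,y\rangle+\sum_{\xi\ne0}|\hat R(\xi)|\Big(\cos(\langle\xi,y\rangle+\vartheta_\xi)+\tfrac12\langle\xi,y\rangle^2\Big).$$

Choose an orthonormal basis $(o_i)$ with $(Uo_i)_d=d^{-1/2}$. Then $\langle Ay,y\rangle=\sum_i\langle A^{1/2}o_i,y\rangle^2$, and $(UA^{1/2}o_i)_d\ge1/2$ because $\|A-I\|\le2c_0$.

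The right-hand side thus equals $\hat R(0)+\sum_kf_k(\langle\omega_k,y\rangle)$, with unit vectors $\omega_k$ and convex functions $f_k$. Put $\zeta_k=(U\omega_k)_d$. By (6), there are numbers $m_k$ with

$$0\le f_k''\le m_k,\qquad|f_k(0)|+|f_k'(0)|\le Cm_k,\qquad\sum_km_k/|\zeta_k|\le C.$$

On $[-2,2]$, $f_k(t)$ differs from $\frac12\int_{-2}^2|t-\tau|f_k''(\tau)\,d\tau$ by an affine function with coefficients $\mathcal O(m_k)$. The point $x_k(\tau)=\zeta_k^{-1}((U\omega_k)',-\rho\tau)$ satisfies

$$L_{\rho Uy}(x_k(\tau))=\rho\zeta_k^{-1}(\langle\omega_k,y\rangle-\tau).$$

Let $\nu$ be the sum over $k$ of the images under $x_k$ of the measures $\frac12\rho|\zeta_k|f_k''(\tau)\,d\tau$ on $[-2,2]$. Then $\nu$ is positive, charges none of our hyperplanes, and has $\int(1+\|x\|^2)\,d\nu=\mathcal O(\rho)$. The target function equals

$$\int|L_u|\,d\nu+\alpha+\langle\beta,u\rangle,\qquad\alpha=1+\mathcal O(\rho^2),\quad\beta=\mathcal O(\rho).$$

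*Step 4: the affine remainder.* We add atoms near $e_d$ and $-e_d$, where every $L_u$ in our family is positive and negative, respectively. Let the two groups have total masses $\pi_\pm$ and first moments $M_\pm$. We obtain a centered probability measure with the required $H$ if

$$\pi_\pm=\tfrac12\big(1-\nu(\mathbb R^d)\pm\beta_d\big),\qquad M_\pm=\tfrac12\Big(-\int x\,d\nu\pm(\beta',\alpha)\Big).$$

These values are $\frac12+\mathcal O(\rho)$ and $\pm\frac12e_d+\mathcal O(\rho)$. Choose mirror images $x_\pm^*=\pm e_d+\mathcal O(\rho)$ in the initial hyperplane, and give each mass $\frac12-\sqrt\rho$. On each side, one more atom supplies the remaining mass and moment. It has mass $\sqrt\rho+\mathcal O(\rho)$ and position $\pm e_d+\mathcal O(\sqrt\rho)$. ∎

### A.3 Proof of Lemma 7

A *track* is a smooth embedded curve $\Gamma$, parametrized by arclength, together with a smooth *slope* $\lambda(s)>0$ and *width* $b(s)>0$. For $y$ near the curve, let $\Gamma(s(y))$ be the nearest point on it, and put $r(y)=y-\Gamma(s(y))$. The *tube* is $\{\|r\|\le b(s)\}$. A function *carries* the track if, on $\{\|r\|\le2b(s)\}$, it equals

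$$F(s)-\frac{\lambda(s)}{2b(s)}\|r\|^2,\qquad F'=\lambda.\tag{7}$$

Put $\eta_k=k^{-2}$ and $b_k=k^{-C_1}$. The *ramp* $R_k(y)=y_1-(y_2^2+\dots+y_d^2)/(2b_k)$ carries the first axis, with slope 1 and width $b_k$. We first replace one ramp by many smaller ones.

**Lemma 8.** *There are constants $C_1\ge9$ and $C_2$ with the following property. Let $k$ be a large integer, $M\in[k^2,k^5]$ an integer, and $\kappa\in[\eta_k,1]$. Then there are a smooth function $G$ carrying a track, a number $a>0$ and a set $P\subset M^{-1}\mathbb Z^d$ such that:*

*(i) Outside $(1-2\eta_k)\mathcal Q$, $G$ and its track agree with $R_k$ and its track. The derivatives of $\psi=G-R_k$ of order at most $d+4$ are bounded by $k^{C_2}$.*

*(ii) For $p\in P$, the cube $p+\mathcal Q/M$ lies in $(1-2\eta_k)\mathcal Q$. On $p+(1-\eta_{k+1})\mathcal Q/M$, we have $G=\mathrm{const}+aR_{k+1}(M(y-p))$, with the correspondingly scaled track.*

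*(iii) $|P|\ge(1-C\eta_k)M^d$, $\ (1+C\kappa)^{-1}\le aM^d\le1+C\eta_k$, and $\lambda\ge\kappa aM$.*

*(iv) Let $y$ lie in the tube, and write $\lambda=\lambda(s(y))$. Then $0.9\lambda\le\|\nabla G(y)\|\le1.5\lambda$. If $0<\gamma\le k^{-C_2}$ and $y^+=y+\gamma(\nabla G(y)+e)$ with $\|e\|\le\lambda/10$, then $y^+$ lies in the tube, $\|y^+-y\|\le b_k$, and*

$$0<\int_{s(y)}^{s(y^+)}\frac{ds}{\lambda(s)}\le2\gamma.$$

*Assertion (iv) also holds for $R_k$.*

*Proof.* Write $\eta=\eta_k$, $i_0=\lfloor M(\frac12-6\eta)\rfloor$ and $E=M^{-1}\{-i_0,\dots,i_0\}$. Take $P=E^d$. The *rows* are the segments $[-\frac12+4\eta,\frac12-4\eta]\times\{z\}$ for $z\in E^{d-1}$. Order them so that consecutive values of $z$ are grid neighbors, and form the following axis-parallel path.

1. Follow the first axis from $-\infty$ to $y_1=-\frac12+3\eta$. Move within that hyperplane to the line of the first row, using at most two segments.
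2. Traverse each row from left to right. Between consecutive rows $z$ and $\tilde z$, step sideways to $(z+\tilde z)/2$, return to the left end, and step sideways to $\tilde z$.
3. Extend the last row to $y_1=\frac12-3\eta$. Return to the first axis within that hyperplane, again using at most two segments, and follow it to $+\infty$.

This is a self-avoiding path in the lattice $\sigma\mathbb Z^d$, where $\sigma=\eta/(100M)$. Round each corner, within distance $\sigma/4$, using a fixed smooth arc scaled by $\sigma$. Only finitely many local configurations occur. Hence $s$ and $r$ are smooth within distance $c\sigma$ of the curve, with derivatives of order $m\le d+4$ bounded by $C\sigma^{1-m}$.

Choose two cutoffs on the curve, with values in $[0,1]$ and varying at scale $\eta$. Let $\chi_0$ equal 1 for $|y_1|\ge\frac12-2.25\eta$ and 0 for $|y_1|\le\frac12-2.5\eta$. Let $\chi_1$ equal 1 on the parts of the rows with $|y_1|\le\frac12-4.5\eta$, and 0 off the rows. Set

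$$\lambda=\chi_0+aM(1-\chi_0)\big(\kappa+(1-\kappa)\chi_1\big),\qquad b=(1-\chi_1)b_k+\chi_1b_{k+1}/M.$$

Choose $a$ so that $\int\lambda\,ds=1-4\eta$ between the two points with $|y_1|=\frac12-2\eta$. We can then take $F=y_1$ on both outer rays. In this integral, $\chi_0$ contributes $\mathcal O(\eta)$. The coefficient of $aM$ is $|E|^{d-1}$ times a number in $[1-9\eta,1+C\kappa]$. Since $|E|=M(1-\mathcal O(\eta))$, we obtain $aM\le1$ and (iii).

For large $k$ we have $b_{k+1}/b_k\in[\frac12,1]$. The quantities $1/(c\sigma)$, $\lambda^{\pm1}$ and $(b/b_k)^{\pm1}$ are then bounded by $k^{C'}$. So are their derivatives and those of $s$ and $r$, up to order $d+4$. Here $C'\ge3$ is independent of $C_1$, and we fix $C_1=3C'$.

Prescribe $G$ on three kinds of regions:

- by (7), within $c\sigma$ of the curve;
- as $R_k$, within $\sigma$ of the complement of $(1-2\eta)\mathcal Q$;
- as the scaled ramp matching $F$ on row $z$, within $\sigma$ of the box $[-\frac12+5\eta,\frac12-5\eta]\times\big(z+\frac{1-\eta_{k+1}}{2M}[-1,1]^{d-1}\big)$.

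Each box is at distance at least $20\sigma$ from the other boxes and from the part of the curve outside its own row. The prescriptions therefore agree on overlaps. Gluing with cutoffs at scale $c\sigma$ proves (i) and (ii).

For (iv), let $\tau$ be the unit tangent and $\nu=r/b$. By the choice of $C_1$, the quantities $b'$, $b\lambda'/\lambda$ and $b\cdot\text{curvature}$ are $o(1)$, uniformly as $k\to\infty$. On the doubled tube, differentiation gives

$$\nabla s=\tau+o(1),\qquad\nabla G=\lambda(\tau-\nu+o(1)),\qquad b\,D\nu=I-\tau\tau^\top+o(1).$$

As $\nu\perp\tau$, the gradient bounds follow. For $C_2$ large, $\vartheta=\gamma\lambda/b=o(1)$. The step has length at most $2\vartheta b$, so $\tau$, $\log\lambda$ and $\log b$ change by $o(1)$ along it. Consequently,

$$\|\nu(y^+)\|\le(1-\vartheta)\|\nu(y)\|+\vartheta\big(\tfrac1{10}+o(1)\big)\le1$$

and $|s(y^+)-s(y)-\gamma\lambda|\le(\frac1{10}+o(1))\gamma\lambda$. This proves (iv), and the same computation applies to $R_k$. ∎

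*Proof of Lemma 7.* We iterate Lemma 8 and then make each level periodic.

*Step 1: substitution.* Let $k_j=k_0+j$, with $k_0$ a large constant, and let $J\ge1$. For $j<J-1$, take $M_j=k_j^2$ and $\kappa_j=k_j^{-2}$. At the last level, take $\kappa_{J-1}=1$ and any integer $M_{J-1}\in[k_{J-1}^2,k_{J-1}^2k_J^2]$. Lemma 8 supplies $G_j,\psi_j,a_j,P_j$. Put $G_J=R_{k_J}$ and

$$\ell_j=\prod_{i<j}M_i^{-1},\qquad A_j=\prod_{i<j}a_i,\qquad S_j=\sum_{i<j}\ell_iP_i\subset\ell_j\mathbb Z^d,$$

with $S_0=\{0\}$. Since $\sum_j\kappa_j\le2$, Lemma 8(iii) gives $A_j\asymp\ell_j^d$ and $|S_j|\asymp\ell_j^{-d}$, with constants independent of $k_0$ and $J$. By (i) and (ii), the function

$$W(y)=R_{k_0}(y)+\sum_{j<J}\sum_{p\in S_j}A_j\psi_j\big((y-p)/\ell_j\big)$$

carries the track obtained by repeated substitution.

Define the *generation* of $y\in\mathcal Q$ as the largest $j\le J$ with $y\in p+\ell_j(1-\frac32k_j^{-2})\mathcal Q$ for some $p\in S_j$, or 0 if there is none. Within distance $\ell_jk_j^{-8}$ of such a point, $W$ equals $\mathrm{const}+A_jG_j((\cdot-p)/\ell_j)$, with the scaled track. Since $b_{k_j}\le k_j^{-9}$, the conclusions of (iv) transfer to $W$, provided that

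$$\gamma A_j/\ell_j^2\le k_j^{-C_2}\qquad(0\le j\le J).\tag{8}$$

In generation $j<J$ the slope is at least $c\kappa_j\ell_{j+1}^{d-1}$, and in generation $J$ it equals $A_J/\ell_J$. Because $\kappa_j\ge1/M_{j+1}$ for $j<J-1$, the slope is everywhere at least $c\ell_J^{d-1}$.

*Step 2: periodization.* Fix an integer $m$ with $2m>C_2+2$, and write $j^-=\max(j-m,0)$. Define $\widetilde W$ by two changes to $W$. Replace $R_{k_0}$ by a smooth 4-periodic function agreeing with it on $[-1,1]^d$. Replace $S_j$ by the larger set

$$\ell_{j^-}\mathbb Z^d+\sum_{j^-\le i<j}\ell_iP_i\ \subset\ \ell_j\mathbb Z^d.$$

Each added term of level $j$ is supported in the interior of a cell $p+\ell_{j^-}\mathcal Q$ with $p\in\ell_{j^-}\mathbb Z^d\setminus S_{j^-}$. It can therefore affect a point $y\in\mathcal Q$ of generation $i$ only if $j>i+m$. At most one term per level does so. If $y$ lies in the tube, then

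$$\frac{\|\nabla(\widetilde W-W)(y)\|}\lambda\le Ck_i^2\sum_{j>i+m}\frac{\ell_j}{\ell_{i+1}}k_j^{C_2}\le C\sum_{l\ge m}k_i^{C_2+2-2l}(l+2)^{C_2}\le\frac1{100},\tag{9}$$

once $k_0$ is fixed large enough.

Level $j$ of $\widetilde W$ has the form $A_j\Psi_j(y/\ell_{j^-})$. Here $\Psi_j$ is 1-periodic, with derivatives up to order $d+4$ bounded by $k_j^{C_2+5m(d+4)}$. Hence $\sum_\xi|\hat\Psi_j(\xi)|(1+\|\xi\|)^3\le k_j^C$, and this level has norm at most

$$CA_j\ell_j^{-2}\log(e/\ell_j)\,k_j^C\le\ell_j^{d-2}k_j^{C_3}$$

for a constant $C_3\ge C_2$. Put

$$\gamma=c\Big/\sum_{j\le J}\ell_j^{d-2}k_j^{C_3},\qquad\varphi=\gamma\widetilde W.$$

For small $c$, both (8) and $\|\varphi\|_*\le c_0$ hold. We have $\gamma\ge c$ for $d=3$, and $\gamma\ge cJ^{-C_3-1}$ for $d=2$.

*Step 3: counting steps.* Start at $y^{(0)}=-e_1/2$. By (9) and (iv), $\gamma\lambda/2\le\|\nabla\varphi\|\le2\gamma\lambda$ on the part of the tube in $\mathcal Q$. A step obeying (4) therefore has the form $y^+=y+\gamma(\nabla W+e)$ with $\|e\|\le\lambda/20$. So the iterates stay in the tube and in $\mathcal Q$ until they pass $e_1/2$. Until then,

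$$\|\nabla\varphi\|\ge c\gamma\ell_J^{d-1}.$$

Before reaching $e_1/2$, the track crosses all $|S_J|$ cubes of the last level. Along this portion,

$$\int\frac{ds}\lambda\ge|S_J|\cdot\frac{\ell_J}2\cdot\frac{\ell_J}{A_J}\ge c_2\ell_J^{2-2d}.$$

Each step covers at most $2\gamma\le2$ of this integral.

As $J$ and $M_{J-1}$ vary, the values of $1/\ell_J$ form an unbounded sequence that starts at $k_0^2$ and has consecutive ratios at most 2. Choose the least one with $c_2\ell_J^{2-2d}\ge2T$. Then $\ell_J^{2-2d}\le CT$ and $J\le C\log T$. The first $T$ iterates lie in $\mathcal Q$ and satisfy $\|\nabla\varphi\|^2\ge c\gamma^2/T$. This proves the lemma with $C_*=2C_3+2$. ∎
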